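\documentclass[10pt,a4paper,conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ex}{ex}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\gv}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}

\title{Uncoded Faster-Than-Nyquist Signaling Attains the Shannon Capacity in the High-SNR Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study uncoded faster-than-Nyquist (FTN) signaling over the bandlimited white Gaussian noise channel. Independent, equiprobable symbols from one scalar constellation are carried by $\sinc$ pulses, spaced by a fixed fraction $\rho<1$ of the Nyquist interval. Such signals need not be localized in time, and it has been questioned whether they deliver more data per second at a given error probability. We therefore cut the signal off outside its time slot and let the receiver see only that slot. Blocks are long, and the complexity of the detector is not restricted.

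We prove that, for every fixed $\rho<1$, the symbol error probability and the additive gap to the Shannon capacity can both be made to vanish as the signal-to-noise ratio (SNR) tends to infinity. The constellation is explicit: it consists of Gaussian quantiles, and its size grows with the SNR. At symbol error probability $(\ln\mathrm{SNR})^{-b}$, with $b\ge9$ fixed, the smallest gap over all constellations is $(\ln\mathrm{SNR})^{-2+o(1)}$. For $\rho\ge1$, a vanishing error probability forces the gap to diverge. Achievability extends to bandlimited pulses whose spectrum is bounded, continuous and nonzero inside the band, with the capacity of the pulse spectrum in place of the Shannon capacity.
\end{abstract}

\section{Introduction}

\subsection{Background and previous work}
The capacity of the bandlimited additive white Gaussian noise channel \cite{shannon} is normally approached by combining orthogonal pulses with an error-correcting code. Without the code, pulse amplitude modulation at error probability $10^{-6}$ is about $9$~dB from capacity at high SNR, and the distance grows as the error probability is lowered \cite{FU}.

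Mazo \cite{mazo} found that part of this loss seems to be recoverable without coding. Binary $\sinc$ pulses keep their minimum distance until their spacing is reduced to about $0.802$ Nyquist intervals \cite{ML,hajela}; see \cite{ARO} for a survey of the resulting field. Gattami, Ringh and Karlsson \cite{GRK} challenged the usual reading of this result. They exhibited FTN signals with much of their energy outside the nominal time slot, and showed that ignoring this effect leads to rates above the Shannon capacity. They concluded that minimum distance alone does not establish a gain in data per unit time. This leaves a basic question: if time is accounted for in a physically consistent way, in the spirit of Wyner \cite{wyner}, how much can uncoded FTN deliver?

The information-theoretic literature on FTN concerns coded systems. It shows that Gaussian symbols reach the capacity of the pulse spectrum \cite{RA}, and that the information rate of binary symbols approaches capacity as the spacing tends to zero \cite{YC}. It also quantifies the gains in short time slots \cite{kim} and with precoded finite alphabets \cite{ZYGY}. Closest to our question are the signal codes of Shalvi, Sommer and Feder \cite{SSF}, which use intersymbol interference in place of a finite-alphabet code. They rely on a designed filter and a nonlinear shaping precoder, and come within about $1$~dB of capacity in simulations. We know of no earlier proof that uncoded FTN at a fixed spacing comes within a vanishing gap of capacity.

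\subsection{Contribution}
We answer the question in the limit of long blocks and then high SNR, with optimal detection. Let $L=\ln\mathrm{SNR}$, and let $\rho$ be the pulse spacing in Nyquist intervals. For $\sinc$ pulses the results are as follows.
\begin{enumerate}[i)]
\item For every fixed $\rho<1$, an explicit nonuniform constellation has vanishing symbol error probability within $O(L^{-2}\ln L)$ nats per symbol of the Shannon capacity (Theorem~\ref{thm:main}). The transmitter uses no code, precoder, pilot or shared randomness.
\item No equiprobable constellation with symbol error probability at most $L^{-9}$ has a gap of smaller order than $L^{-2}/\ln L$ (Theorem~\ref{thm:converse}).
\item For $\rho\ge1$, the gap diverges whenever the error probability vanishes (Theorem~\ref{thm:nyquist}).
\end{enumerate}
Thus, when the constellation may grow with the SNR, the threshold is the Nyquist rate itself. The results are asymptotic, and we make no claim about moderate SNR or about efficient detection.

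The gain comes from the effect observed in \cite{GRK}. A burst of wrong symbols is itself an FTN signal. Since it is not confined to its own time slot, it is tested against more than its share of the channel capacity. We show that the excess is at least of order $L^2$ at the start of a long burst. This is negligible for the rate of a long block, but it plays the role of the constraint length of a convolutional code. A second ingredient is that the differences between Gaussian quantiles are finely equidistributed, so that random data turn a fixed constellation into an effectively random codebook.

Three ideas are borrowed. Equiprobable constellations with Gaussian spacing go back to Sun and van Tilborg \cite{SvT}, in a coded setting. Union bounds over the set of wrong symbols are standard for multiple access channels and superposition codes \cite{gallager,JB}. Our coarse-graining of that set is modeled on the treatment of random-field Ising models in \cite{FFS}.

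\section{Preliminaries and Signal Model}

Logarithms are natural. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. The letters $c$ and $C$ denote positive constants that depend only on the pulse and on $\rho$, and may change from line to line. For a bounded function $\phi$ on $[-\pi,\pi]$, let $\cT(\phi)$ be the Toeplitz matrix with entries $\frac1{2\pi}\int\phi(z)e^{-i(k-l)z}dz$, $k,l\in\Z$. For a finite set $S\subset\Z$, its principal submatrix is $\cT(\phi)_S$. We write $I_N$ for the diagonal matrix with ones on $N$ and zeros elsewhere, and $\hat x(z)=\sum_kx_ke^{ikz}$.

\begin{definition}[Admissible pulse]
A real pulse $g$ of unit energy is admissible with bandwidth $W$ if its Fourier transform $G$ is bounded, $|G|$ is continuous and nonzero for $|\omega|<2\pi W$, and $G=0$ for $|\omega|>2\pi W$. The Nyquist interval is $T=1/(2W)$.
\end{definition}
The main example is the $\sinc$ pulse $g(t)=\sqrt T\sin(\pi t/T)/(\pi t)$.

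\begin{definition}[Uncoded signal]
A constellation is a set $\cA$ of $M$ real numbers with mean zero and mean square at most one. The uncoded signal is
\begin{equation}\label{eq:X}
X(t)=\sqrt{PT}\sum_{k=1}^mA_kh_k(t),\qquad h_k(t)=\sqrt\rho\,g\big(t-(k-1)\rho T\big),
\end{equation}
where the $A_k$ are independent and uniform on $\cA$. Its rate is $R=(\ln M)/(\rho T)$ nats per second.
\end{definition}

The noise is white with spectral density $N_0/2$, and we put
$$s=\frac{P}{N_0W},\qquad L=\ln s .$$
The capacity for signals with the power spectrum of \eqref{eq:X} is \cite{RA}
$$C_g=\int_0^W\ln\Big(1+\frac sT|G(2\pi y)|^2\Big)dy .$$
For the $\sinc$ pulse this is the Shannon capacity $W\ln(1+s)$.

\begin{definition}[Gap to capacity]
The gap, in nats per symbol, is $\Delta=\rho T(C_g-R)$.
\end{definition}

Let $H$ be the Gram matrix of the $h_k$. Its diagonal entries equal $\rho$. For $\rho\le1$, its principal submatrices are $H_S=\cT(f)_S$ with $f(z)=|G(z/(\rho T))|^2/T$; see \cite{GRK}. We use this formula to define $H_S$ for every finite $S\subset\Z$. The function $f$ is positive for $|z|<\rho\pi$ and zero for $\rho\pi<|z|\le\pi$. Put
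$$\ell_j=\frac1{2\pi}\int_{-\pi}^{\pi}\ln(1+sf(z))\cos(jz)\,dz .$$
A change of variables and dominated convergence give
\begin{equation}\label{eq:ell}
\Delta=\tfrac12\ell_0-\ln M,\qquad \frac{\ell_0}{L}\to\rho,\qquad\frac{\ell_1}{L}\to\frac{\sin\pi\rho}{\pi}\qquad(s\to\infty).
\end{equation}
If the whole time axis is observed, projection on the span of the pulses yields the equivalent channel
\begin{equation}\label{eq:vec}
Y=\Gamma A+Z,\qquad\Gamma=(sH)^{1/2},\qquad Z\sim\gv(0,I).
\end{equation}

\begin{definition}[Quantile constellation]
For large $M$, let $\tau=\ln\ln M$ and
$$F(x)=\frac12+M\,\frac{\Phi(x)-\Phi(-\tau)}{\Phi(\tau)-\Phi(-\tau)},\qquad\cA_M=\{F^{-1}(1),\dots,F^{-1}(M)\}.$$
\end{definition}
Throughout, $\eta=(\ln M)^{-3}=e^{-3\tau}$. A uniform point $A$ of $\cA_M$ is obtained from a standard Gaussian variable conditioned on $[-\tau,\tau]$ by a displacement of at most $1/(M\varphi(\tau))$. The conditioned variable has variance $1-(2+o(1))\tau\varphi(\tau)$. Hence, for large $M$, we have $1-\eta\le\E A^2\le1$, and $A$ is symmetric and subgaussian with an absolute constant.

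We use the following known results.

\begin{proposition}[Matrix logarithm]\label{prop:log}
If $\Lambda\succeq\Lambda'\succ0$, then $\ln\Lambda\succeq\ln\Lambda'$. Moreover, $\ln(I+sH_S)\succeq\cT(\ln(1+sf))_S$.
\end{proposition}
\begin{proof}
Use $\ln x=\int_0^\infty\big((1+t)^{-1}-(x+t)^{-1}\big)dt$. Inversion reverses the order of positive operators, and the inverse of a compression is at most the compression of the inverse. See \cite[Ch.~V]{bhatia}.
\end{proof}

\begin{proposition}[Hanson--Wright inequality]\label{prop:HW}
Let $\xi$ have independent centered entries that are subgaussian with an absolute constant. For a matrix $Q$ and $t>0$,
$$\Pr\big(|\xi^\intercal Q\xi-\E\,\xi^\intercal Q\xi|\ge t\big)\le2\exp\big(-c\min\{t/\|Q\|,\ t^2/\Tr(Q^\intercal Q)\}\big).$$
\end{proposition}
\begin{proof} See \cite{RV}. \end{proof}

\begin{proposition}[van der Corput's estimate]\label{prop:vdc}
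Let $\psi$ be a real $C^2$ function with $0<\lambda\le|\psi''|\le K\lambda$ on an interval of length $n\ge1$. Then the sum of $e^{2\pi i\psi(j)}$ over the integers $j$ in the interval is $O(Kn\lambda^{1/2}+\lambda^{-1/2})$.
\end{proposition}
\begin{proof} See \cite[Theorem 2.2]{GK}. \end{proof}

\begin{proposition}[Selberg's majorant]\label{prop:selberg}
For $h_0>0$, the indicator of an interval of length $b$ has a continuous majorant $\chi$ with $\int\chi=b+1/h_0$ and $\int\chi(x)e^{-2\pi ihx}dx=0$ for $|h|\ge h_0$.
\end{proposition}
\begin{proof} See \cite{vaaler}. \end{proof}

\begin{proposition}[Eigenvalues of the $\sinc$ Gramian]\label{prop:KRD}
For the $\sinc$ pulse, $\rho<1$ and $0<\delta\le1/4$, the $n\times n$ Gram matrix has $O(\ln(2n)\ln(1/\delta))$ eigenvalues in $(\delta,1-\delta)$.
\end{proposition}
\begin{proof} See \cite{KRD}. \end{proof}

\section{Time Localization of Uncoded FTN}

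For $R$ to be a rate per second, the communication must take place within the slot $\Omega=[0,m\rho T]$. We build this into the definition of the error probability.

\begin{definition}[Error probability in the time slot]\label{def:Pe}
The transmitter sends $X_\Omega$, which equals $X$ on $\Omega$ and is zero elsewhere. The receiver observes the noisy signal on $\Omega$ only. The symbol error probability is
$$P_e(\cA)=\limsup_{m\to\infty}\ \inf_{\text{detectors}}\ \frac1m\sum_{k=1}^m\Pr(\hat A_k\ne A_k).$$
\end{definition}

Particular symbol sequences can be poorly localized \cite{GRK}. The next result shows that this does not matter for independent data in long blocks.

\begin{proposition}[Effect of the time window]\label{prop:window}
Fix $g$, $\rho$, $s$ and $\cA$.
\begin{enumerate}[i)]
\item The average power of $X_\Omega$ is at most $P$, and $\E\|X-X_\Omega\|^2=o(m)$. In particular, the expected energy of $X_\Omega$ outside $[-W,W]$ is $o(m)$.
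\item Suppose that maximum likelihood detection in \eqref{eq:vec} makes $pm$ or more symbol errors with probability $O(e^{-\gamma m})$, where $\gamma>0$. Then $P_e(\cA)\le p$.
\end{enumerate}
\end{proposition}
\begin{proof}
The symbols are uncorrelated, so $\E\|X\|^2\le Pm\rho T$ and
$$\E\|X-X_\Omega\|^2\le P\rho T\sum_{k=1}^m\int_{|t|\ge\rho T\min\{k-1,\,m-k+1\}}g(t)^2dt=o(m).$$
Since $X$ is bandlimited, i) follows.

For ii), the receiver fills the complement of $\Omega$ with noise of its own and runs the detector for \eqref{eq:vec}. Given $A$, its input differs from that of the unwindowed model by the shift $X_\Omega-X$. The likelihood ratio of this shift has second moment $e^D$, where $D=2\|X-X_\Omega\|^2/N_0$. By the Cauchy--Schwarz inequality, the probability of $pm$ or more errors is at most $\Pr(D>\gamma m/2)+e^{\gamma m/4}O(e^{-\gamma m/2})$. This tends to zero by i).
\end{proof}

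\section{Capacity of Uncoded FTN}

\subsection{Main results}

\begin{theorem}[Achievability]\label{thm:main}
Let $g$ be admissible and $0<\rho<1$. There are positive constants $c$, $C$ and $s_0$ such that, if $s\ge s_0$ and $M$ is chosen with
$$C\,\frac{\ln L}{L^2}\le\Delta\le1,$$
then
$$P_e(\cA_M)\le\exp\big(-c\min\{\Delta L^2,\,L\}\big).$$
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

\begin{theorem}[Converse]\label{thm:converse}
Let $g$ be the $\sinc$ pulse and $0<\rho<1$. For all large $s$, every constellation with $P_e(\cA)\le L^{-9}$ has $\Delta\ge c/(L^2\ln L)$.
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

In Theorem~\ref{thm:main} we have $M=s^{\rho/2+o(1)}$, so rounding $M$ to an integer has a negligible effect on $\Delta$. The two theorems therefore give the following.

\begin{corollary}[Best uncoded rate]
Let $g$ be the $\sinc$ pulse, and fix $0<\rho<1$ and $b\ge9$. As $s\to\infty$, the largest rate of a constellation with $P_e(\cA)\le(\ln s)^{-b}$ is
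$$W\ln(1+s)-W(\ln s)^{-2+o(1)}\quad\text{nats per second},$$
and the quantile constellations attain a rate of this form.
\end{corollary}

The next two subsections state the ingredients of Theorem~\ref{thm:main}. In both, $\rho<1$, $L^{-2}\le\Delta\le1$, $s$ is large and the constellation is $\cA_M$. We put
$$J=e^{\sqrt{\ln M}},\qquad\mu=M^2/J^2 .$$

\subsection{Time localization of error events}

If only the symbols in a set $S$ are unknown, Gaussian symbols on $S$ would convey $\frac12\ln\det(I+sH_S)$ nats. Their share of the capacity is $\frac12\ell_0|S|$. We need a lower bound on the difference that holds for every $S$.

It was shown in \cite{GRK} that densely packed pulses can imitate a pulse centered outside their slot. The next lemma is a quantitative form of this effect, in which some of the positions may not be used.

\begin{lemma}[Extrapolation]\label{lem:extra}
There are $\epsilon\in(0,1)$ and $C_0\ge1$, depending only on $\rho$, with the following property. For all large integers $w$ and every $B\subset\{1,\dots,w\}$ with $|B|\le\epsilon w$, there is a polynomial $p(\zeta)=\sum_{j=0}^wp_j\zeta^j$ such that $p_0=1$, $p_j=0$ for $j\in B$, and
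$$|p(e^{iz})|\le e^{C_0w}\ \text{ for all real }z,\qquad|p(e^{iz})|\le e^{-\epsilon w}\ \text{ for }\rho\pi/2\le|z|\le\pi .$$
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

From now on, $w=\lfloor(1-\rho)L/(8C_0)\rfloor$.

\begin{definition}[Runs and exposed points]
For a finite set $S\subset\Z$, let $r(S)$ be the number of runs, that is, of maximal sets of consecutive integers in $S$. A point $k\in S$ is exposed if at most $\epsilon w$ of $k-w,\dots,k-1$ belong to $S$. Let $\ex(S)$ be the number of exposed points.
\end{definition}

\begin{lemma}[Excess capacity of an error set]\label{lem:surplus}
For all finite sets $N\subset S\subset\Z$,
$$\ln\det(I+sH_S+\mu I_N)\ge\ell_0|S|+cL\big(r(S)+|N|+\ex(S)\big).$$
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

The set $N$ will consist of the positions at which the wrong symbol is unusually close to the correct one.

\subsection{The constellation as a random codebook}

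For each ordered pair $a\ne a'$ in $\cA_M$, place the mass $1/(M^2\varphi(a)\varphi(a'))$ at the point
$$(u,d)=\big((a+a')/2,\ a'-a\big).$$
Call the resulting measure $\nu$. For independent Gaussian points, the expectation of $\nu$ would be essentially Lebesgue measure. The next lemma gives a comparable upper bound for $\cA_M$, at scales in $d$ finer than the spacing of the constellation.

\begin{lemma}[Differences of Gaussian quantiles]\label{lem:diff}
Let $\frac12\le\alpha\le1$, $0\le v\le\frac15\ln M$ and $u_0,d_0\in\R$, and put
$$\Psi(u,d)=\frac{M\sqrt\alpha}{2\pi}\exp\Big(-\alpha(u-u_0)^2-\tfrac14M^2e^v(d-d_0)^2\Big).$$
Then
$$\int_{|d|\ge J/M}\Psi\,d\nu\le(1+\eta)e^{-v/4},\qquad\int\Psi\,d\nu\le Je^{-v/4}.$$
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

Consider \eqref{eq:vec} and a set $S\subset\{1,\dots,m\}$. Let $\mathcal E_S$ be the event that some $a'\in\cA_M^m$, differing from $A$ exactly on $S$, satisfies $|Y-\Gamma a'|\le|Y-\Gamma A|$. Let $\xi=(A,Z)\in\R^{2m}$. Let $\Pi_S$ and $\Pi'_S$ be the orthogonal projections on the spaces $\{(x,0)\}$ and $\{(x,-\Gamma x)\}$, where $x$ ranges over the vectors supported in $S$. Define
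$$V_S=\tfrac12\big(|\Pi_S\xi|^2-|\Pi'_S\xi|^2\big),\qquad\kappa(S)=\Delta|S|+L\,r(S)+L\ex(S).$$
To interpret $V_S$, take a singular value decomposition of the columns of $\Gamma$ indexed by $S$. Let $\sigma_j$ be the singular values, so that $\sigma_j^2$ are the eigenvalues of $sH_S$. Let $\tilde a_j$ and $z_j$ be the corresponding coordinates of $(A_k)_{k\in S}$ and of $Z$, and put $y_j=\sigma_j\tilde a_j+z_j$. Then
\begin{equation}\label{eq:V}
2V_S=\sum_j\Big(\tilde a_j^2-\frac{(\tilde a_j-\sigma_jz_j)^2}{1+\sigma_j^2}\Big)=\sum_j\Big(\frac{y_j^2}{1+\sigma_j^2}-z_j^2\Big).
\end{equation}
Thus $V_S$ is the random part of the Gaussian information density of the symbols in $S$, given all the others.

\begin{lemma}[Probability of an error set]\label{lem:first}
There is a constant $c_1>0$ such that, for every nonempty $S$,
$$\Pr\big(\mathcal E_S\text{ and }V_S\ge-c_1\kappa(S)\big)\le e^{-c_1\kappa(S)}.$$
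\end{lemma}
\begin{proof} See the Appendix. \end{proof}

\begin{lemma}[Fluctuations]\label{lem:fluct}
If $|S\triangle S'|\le n$ and $t\ge2\eta n>0$, then
$$\Pr(V_S-V_{S'}\le-t)\le2\exp\big(-ct\min\{1,t/n\}\big).$$
\end{lemma}
\begin{proof}
Both $\Pi_S$ and $\Pi'_S$ have rank $|S|$ and increase with $S$. Hence $2(V_S-V_{S\cap S'})$ is the quadratic form of a difference of two orthogonal projections of rank $|S\setminus S'|$, and likewise with $S$ and $S'$ exchanged. So $V_S-V_{S'}=\xi^\intercal Q\xi$, where $Q$ has trace zero, norm at most $1$ and trace norm at most $n$. The covariance of $\xi$ is within $\eta$ of the identity in norm, so $|\E\,\xi^\intercal Q\xi|\le\eta n$. Now apply Proposition~\ref{prop:HW}.
\end{proof}

\section{The Nyquist Threshold and Non-Ideal Pulses}

\subsection{Signaling at or below the Nyquist rate}

\begin{theorem}[FTN is necessary]\label{thm:nyquist}
Let $g$ be admissible, with $\ln|G|$ integrable over the band, and let $\rho\ge1$ and $s\ge1$. If $P_e(\cA)\le p$, where $0<p<1/4$, and $q=\Phi^{-1}(1-2p)$, then
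$$\Delta\ge-\ln\big(s^{-1/2}+q^{-1}\big)-C .$$
In particular, $\Delta\to\infty$ when $s\to\infty$ and $P_e(\cA)\to0$.
\end{theorem}
\begin{proof}
Reveal the unwindowed output and all symbols but one. The remaining channel $\sqrt{\rho s}\,A+Z$ has a detector with error probability at most $p$. At least $M/2$ points then have conditional error probability at most $2p$, and any two of these are at least $2q/\sqrt{\rho s}$ apart. At most $M/4$ points lie outside $[-2,2]$. Hence $M/4\le1+2\sqrt{\rho s}/q$. On the other hand, $\rho TC_g\ge L/2-C$ by the integrability of $\ln|G|$.
\end{proof}

\subsection{Example: root-raised-cosine}

A root-raised-cosine pulse with roll-off $\beta\in(0,1]$ that is orthogonal at spacing $T_0$ is admissible with $W=(1+\beta)/(2T_0)$. Its spectrum vanishes linearly at the band edge, so $\ln|G|$ is integrable. The spacing $\rho_0T_0$ corresponds to $\rho=(1+\beta)\rho_0$. By Theorems~\ref{thm:main} and~\ref{thm:nyquist}, the gap to $C_g$ and the error probability can vanish together at high SNR if and only if
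$$(1+\beta)\rho_0<1 .$$
This is the range excluded in \cite{GRK}, because the Gramian is too ill-conditioned there for linear precoding. For this pulse $C_g$ is smaller than $W\ln(1+s)$, since independent symbols do not give a flat spectrum.

\section{Conclusions}

With optimal detection of long blocks at high SNR, the gain of uncoded FTN is a true gain per unit time. For $\sinc$ pulses at any fixed spacing below the Nyquist interval, it closes the whole gap to the Shannon capacity, and the optimal remaining gap is $(\ln s)^{-2+o(1)}$ at the error probabilities considered above. The lack of time localization does not affect the rate of the data, but it suppresses error events.

Three questions remain open. Our constants are far from practical, and the SNR at which the gain becomes substantial is unknown. We have given no efficient detector. Finally, Lemma~\ref{lem:diff} relies on the unequal spacing of the quantiles, so Theorem~\ref{thm:main} does not cover equally spaced constellations.

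\appendix

\subsection{Proof of Lemma \ref{lem:extra}}
The arc $\{e^{iz}:\rho\pi/2\le|z|\le\pi\}$ has connected complement and does not contain $0$. By Runge's theorem, some polynomial $q_1$ is within $1/4$ of $1/\zeta$ on the arc. Put $q(\zeta)=1-\zeta q_1(\zeta)$. Then $q(0)=1$, and there is $r_0>0$ such that $|q(e^{iz})|\le1/2$ for all complex $z$ within distance $r_0$ of the real set $\{\rho\pi/2\le|z|\le\pi\}$. Let $n=\lfloor w/\deg q\rfloor$ and
$$p=\prod_{j\in B}\Big(1-\frac\zeta j\frac{d}{d\zeta}\Big)\,q^n .$$
The operator multiplies the coefficient of $\zeta^k$ by $\prod_{j\in B}(1-k/j)$. This factor is $1$ for $k=0$ and $0$ for $k\in B$. For $k\le w$, its modulus is at most $\prod_{j=1}^w(1+w/j)\le4^w$. The coefficients of $q^n$ have absolute sum at most $e^{Cw}$, which gives the first bound.

With $\zeta=e^{iz}$ we have $\zeta\frac d{d\zeta}=-i\frac d{dz}$. By Cauchy's estimate, the $k$th derivative of $q(e^{iz})^n$ has modulus at most $k!\,r_0^{-k}2^{-n}$ on the arc. A product of $k$ distinct positive integers is at least $k!$. Expanding the operator therefore gives
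$$|p|\le\sum_k\binom{|B|}{k}r_0^{-k}2^{-n}=(1+1/r_0)^{|B|}2^{-n}$$
on the arc. This is at most $e^{-\epsilon w}$ if $\epsilon$ is small and $w$ is large. \qed

\subsection{Proof of Lemma \ref{lem:surplus}}
Let $\Lambda=I+sH_S+\mu I_N$. We prove two lower bounds on $\ln\det\Lambda$, whose average gives the lemma.

\emph{Exposed points.} We have $\ln\det\Lambda\ge\Tr\ln(I+sH_S)$. By Proposition~\ref{prop:log}, every diagonal entry of $\ln(I+sH_S)$ is at least $\ell_0$.

Let $k$ be exposed. Let $x$ be the projection of the unit vector $e_k$ on the eigenvectors of $H_S$ with eigenvalue at most $s^{-(1-\rho)/2}$, extended by zero outside $S$. Then
$$x_k=|x|^2,\qquad\frac1{2\pi}\int f|\hat x|^2\le s^{-(1-\rho)/2}|x|^2 .$$
Apply Lemma~\ref{lem:extra} with $B=\{j:1\le j\le w,\ k-j\in S\}$. For $j\ge1$, either $p_j=0$ or $x_{k-j}=0$. Since $f\ge c$ for $|z|\le\rho\pi/2$,
$$|x|^2=\sum_{j=0}^wp_jx_{k-j}\le\frac1{2\pi}\int|p(e^{iz})||\hat x(z)|\,dz\le\big(e^{-\epsilon w}+Ce^{C_0w}s^{-(1-\rho)/4}\big)|x| .$$
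By the choice of $w$, we get $|x|=o(1)$ as $s\to\infty$, uniformly in $S$ and $k$. The spectral theorem and \eqref{eq:ell} now give
$$[\ln(I+sH_S)]_{kk}\ge(1-|x|^2)\frac{1+\rho}2L\ge\ell_0+cL .$$
Hence $\ln\det\Lambda\ge\ell_0|S|+cL\ex(S)$.

\emph{Runs and the set $N$.} Consider the points $k\in S$ with $k-1\notin S\setminus N$. Their number is $r(S)+|\{j\in N:j+1\in S\}|$, which is at least $\max\{r(S),|N|\}$. Keeping those of the more frequent parity, we obtain at least $(r(S)+|N|)/4$ disjoint pairs $\{k-1,k\}$. Let $O$ be the set of left members $k-1$ that are not in $S$. On the index set $S\cup O$, put
$$\Lambda'=I+sH_{S\cup O}+\mu I_N+sI_O .$$
The inequalities of Fischer and Hadamard give $\det\Lambda'\le(3s)^{|O|}\det\Lambda$. Proposition~\ref{prop:log} gives
\begin{equation}\label{eq:two}
\ln\Lambda'\succeq\cT(\ln(1+sf))_{S\cup O},\qquad\ln\Lambda'\succeq\ln(I+\mu I_N+sI_O).
\end{equation}

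We compute $\Tr\ln\Lambda'$ in an orthonormal basis adapted to the pairs. An unpaired index contributes at least $\ell_0$. For a pair, let $b_k$ be $\ln(1+\mu)$ if $k-1\in N$ and $\ln(1+s)$ if $k-1\in O$. In both cases $b_k\le2L$. Apply the first inequality in \eqref{eq:two} to $e_{k-1}\sin\phi+e_k\cos\phi$, and the second to $e_{k-1}\cos\phi-e_k\sin\phi$. The pair contributes at least
$$\ell_0+\ell_1\sin2\phi+b_k\cos^2\phi\ \ge\ \ell_0+b_k+\ell_1\sin2\phi-2L\sin^2\phi\ \ge\ \ell_0+b_k+cL$$
for a small fixed $\phi>0$, because $\ell_1/L\to(\sin\pi\rho)/\pi>0$.

If $k-1\in N$, then $b_k\ge2\ln M-2\sqrt{\ln M}\ge\ell_0-C\sqrt L$. If $k-1\in O$, then $b_k\ge\ln(3s)-\ln3$. After subtracting $|O|\ln(3s)$, each point of $S$ therefore contributes $\ell_0$, and each pair a further $cL-C\sqrt L$. Thus $\ln\det\Lambda\ge\ell_0|S|+cL(r(S)+|N|)$. \qed

\subsection{Proof of Lemma \ref{lem:diff}}
In this proof $K$ denotes a quantity of the form $e^{C\tau^2}$, and $\eta'$ one of the form $C\tau\eta^2$. Both may change from line to line. Fixed powers of $1/\eta$ are at most $K$, and
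$$K=J^{o(1)},\qquad\eta'=o(\eta),\qquad\Phi(\tau)-\Phi(-\tau)=1-o(\eta^2).$$
For $J'\in\{1,J\}$, let $\nu_{J'}$ be the restriction of $\nu$ to $|d|\ge J'/M$. Distinct points of $\cA_M$ are more than $1/M$ apart, so $\nu_1=\nu$.

\emph{Counting pairs.} Let $\mathcal I\subset[-\tau-1,\tau+1]$ be an interval of length $\eta^2$, and fix $x\in\mathcal I$. Let $\mathcal D$ be an interval of length $\delta/M$, where $M^{-1/4}\le\delta\le1$. We claim that
\begin{equation}\label{eq:box}
M\,\nu_{J'}\{a\in\mathcal I,\ d\in\mathcal D\}\le(1+\eta')\eta^2\delta+K\sqrt{\delta/J'} .
\end{equation}
We may assume that $\mathcal D$ contains a point $t$ with $J'/M\le|t|\le2\tau$, since otherwise the left side is zero. Let $\psi(j)=F(F^{-1}(j)+t)$ for real $j\in F(\mathcal I)$. With $a=F^{-1}(j)$,
$$\psi'(j)=e^{-ta-t^2/2},\qquad\psi''(j)=-\frac{t\,e^{-ta-t^2/2}}{F'(a)},\qquad\text{so}\qquad\frac{|t|}{KM}\le|\psi''|\le\frac{K|t|}M .$$

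A pair counted in \eqref{eq:box} corresponds to integers $j=F(a)\in F(\mathcal I)$ and $j'=F(a')$. The density $\varphi$ varies by a factor of at most $1+\eta'$ on $\mathcal I$ and on $\mathcal I+\mathcal D$. Hence there are at most $(1+\eta')M\varphi(x)\eta^2$ values of $j$. By the mean value theorem, $j'-\psi(j)$ lies in the fixed interval $(1+\eta')M\varphi(x+t)\cdot(\mathcal D-t)$. Its length is $b=(1+\eta')\delta\varphi(x+t)$, and $\delta/K\le b\le\delta$.

Majorize this interval by Proposition~\ref{prop:selberg} with $h_0=1/(\eta^2b)$. The majorant is nonnegative, so its Fourier transform is bounded by $(1+\eta^2)b$. By Poisson summation in $j'$, the number of pairs is at most
$$(1+\eta^2)\,b\sum_{|h|<h_0}\Big|\sum_{j\in F(\mathcal I)\cap\Z}e^{2\pi ih\psi(j)}\Big| .$$
The term $h=0$ is at most $(1+\eta')M\varphi(x)\varphi(x+t)\eta^2\delta$. For $h\ne0$, Proposition~\ref{prop:vdc} bounds the inner sum by $K\big(\sqrt{M|h|}+M/\sqrt{|h|J'}\big)$. These terms add up to at most
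$$Kb\big(M^{1/2}h_0^{3/2}+M\sqrt{h_0/J'}\big)\le K\big(\sqrt{M/\delta}+M\sqrt{\delta/J'}\big)\le KM\sqrt{\delta/J'},$$
where we used $J'\le M\delta^2$. Each pair has mass at most $(1+\eta')/(M^2\varphi(x)\varphi(x+t))$. This proves \eqref{eq:box}.

\emph{Rectangles.} If $u$ lies in an interval $\mathcal U$ and $d\in\mathcal D$, then $a=u-d/2$ lies in an interval of length $|\mathcal U|+|\mathcal D|/2$, and also in $[-\tau,\tau]$. This range is covered by at most $\min\{|\mathcal U|/\eta^2+2,\,K\}$ intervals $\mathcal I$. An arbitrary bounded interval $\mathcal D$ can be lengthened by $M^{-5/4}$ and then, if it is longer than $1/M$, cut into equal parts of length between $1/(2M)$ and $1/M$. Hence, for all bounded intervals $\mathcal U$ and $\mathcal D$,
\begin{equation}\label{eq:rect}
M\,\nu_{J'}(\mathcal U\times\mathcal D)\le(1+\eta')(|\mathcal U|+2\eta^2)\,\delta+\frac{K(\sqrt\delta+\delta)}{\sqrt{J'}},\qquad\delta=M|\mathcal D|+M^{-1/4}.
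\end{equation}

\emph{Gaussian weights.} Each of the two exponential factors in $\Psi$ is the average of the indicators of its superlevel sets. So $\Psi$ is $M\sqrt\alpha/(2\pi)$ times the expected indicator of $\mathcal U\times\mathcal D$, for independent random intervals with
$$\E|\mathcal U|=\sqrt{\pi/\alpha},\qquad M\,\E|\mathcal D|=2\sqrt\pi\,e^{-v/2}.$$
Since $e^{-v/2}\ge M^{-1/10}$, we have $\E\delta\le(1+\eta')2\sqrt\pi e^{-v/2}$. Taking expectations in \eqref{eq:rect} and using $\E\sqrt\delta\le\sqrt{\E\delta}$ gives
$$\int\Psi\,d\nu_{J'}\le(1+\eta')e^{-v/2}+\frac{K}{\sqrt{J'}}e^{-v/4}.$$
The choices $J'=J$ and $J'=1$ give the two statements. \qed

\subsection{Proof of Lemma \ref{lem:first}}
Let
$$\Xi=e^{V_S}\sum_{a'}\exp\big(\tfrac12|Z|^2-\tfrac12|Y-\Gamma a'|^2\big),$$
where $a'$ ranges over the sequences that differ from $A$ exactly on $S$. On the event in the lemma, $\Xi\ge e^{-c_1\kappa(S)}$. By Markov's inequality, it suffices to prove $\E\,\Xi\le e^{-2c_1\kappa(S)}$.

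\emph{Averaging over the noise.} Fix $A=a$ and $a'$, and use the coordinates of \eqref{eq:V}. The expectation over $Z$ factors. In one coordinate, let $\tilde a$ and $\tilde a'$ be the coordinates of the two sequences, and put $u=(\tilde a+\tilde a')/2$, $d=\tilde a'-\tilde a$ and $\alpha=(1+\sigma^2)/(1+2\sigma^2)$. The factor is
$$\int\exp\Big(\frac{y^2}{2(1+\sigma^2)}-\frac{(y-\sigma\tilde a)^2}2-\frac{(y-\sigma\tilde a')^2}2\Big)\frac{dy}{\sqrt{2\pi}}
=\frac{\sqrt\alpha}{2\pi}\cdot\frac{\exp\big(-\alpha u^2-\frac14(1+\sigma^2)d^2\big)}{\varphi(\tilde a)\varphi(\tilde a')} .$$
The standard Gaussian density is rotation invariant. Returning to the original coordinates, and then summing over $a'$ and averaging over $a$, we obtain
\begin{equation}\label{eq:mean}
\E\,\Xi=\Big(\frac M{2\pi}\Big)^{|S|}\sqrt{\det U}\int\exp\Big(-u^\intercal Uu-\tfrac14d^\intercal(I+sH_S)d\Big)\prod_{k\in S}d\nu(u_k,d_k).
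\end{equation}
Here $U=(I+sH_S)(I+2sH_S)^{-1}$, so that $\frac12I\preceq U\preceq I$.

\emph{Integrating one symbol at a time.} Split \eqref{eq:mean} according to the set $N=\{k\in S:|d_k|<J/M\}$. For $k\in N$ we have $\mu d_k^2\le1$. At the cost of a factor $e^{|N|}$, we may therefore replace $I+sH_S$ by $\Lambda=I+sH_S+\mu I_N$. Completing squares in increasing order of $k$ gives
$$u^\intercal Uu=\sum_{k\in S}\alpha_k(u_k-u_k^0)^2,\qquad d^\intercal\Lambda d=\sum_{k\in S}\beta_k(d_k-d_k^0)^2,$$
where $u_k^0$ and $d_k^0$ depend only on the coordinates with index greater than $k$. We have $\prod\alpha_k=\det U$, $\prod\beta_k=\det\Lambda$ and $\frac12\le\alpha_k\le1$.

The number $\beta_k$ is the minimum of $x^\intercal\Lambda x$ over the vectors with $x_k=1$ and $x_j=0$ for $j>k$. For such $x$, the function $\hat x$ is a monic polynomial in $e^{iz}$, so $\int\ln|\hat x|\ge0$. Jensen's inequality gives
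$$x^\intercal\Lambda x\ge\frac1{2\pi}\int(1+sf)|\hat x|^2\ge e^{\ell_0}\ge M^2 .$$
Also $\beta_k\le\Lambda_{kk}\le3s$. Hence $v_k=\ln(\beta_k/M^2)$ lies in $[0,2L]$. Put $\theta=\rho/30$. Since $\ln M\ge\rho L/3$, we have $\theta v_k\le\frac15\ln M$.

Replacing each $\beta_k$ by $M^2e^{\theta v_k}$ only increases the integrand. Now integrate in increasing order of $k$. At each step the variables $(u_k,d_k)$ occur in only one remaining factor, and Lemma~\ref{lem:diff} bounds its integral uniformly in $u_k^0$ and $d_k^0$. The contribution of $N$ to \eqref{eq:mean} is thus at most
$$(eJ)^{|N|}(1+\eta)^{|S|}\exp\Big(-\frac\theta4\sum_{k\in S}v_k\Big).$$
By \eqref{eq:ell} and Lemma~\ref{lem:surplus},
$$\sum_{k\in S}v_k=\ln\det\Lambda-\ell_0|S|+2\Delta|S|\ge2\Delta|S|+cL\big(r(S)+|N|+\ex(S)\big).$$
For large $s$ we have $eJe^{-c\theta L/4}\le\eta$. Summing over $N\subset S$ then gives $\E\,\Xi\le(1+\eta)^{2|S|}e^{-c\kappa(S)}$. Since $\eta=O(L^{-3})=o(\Delta)$, the lemma follows. \qed

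\subsection{Proof of Theorem \ref{thm:main}}
Let $\Theta=\min\{\Delta L^2,L\}$ and $p>0$. If maximum likelihood detection in \eqref{eq:vec} makes $pm$ or more errors, then $\mathcal E_S$ occurs for some $S$ with $|S|\ge pm$. A direct union bound on the lower tails of the $V_S$ would be too weak, so we first replace $S$ by a coarser set.

\emph{Coarse-graining.} Partition $\Z$ into blocks of $w$ consecutive integers. Call a block full if it is contained in $S$, empty if it is disjoint from $S$, and mixed otherwise. There are at most $2r(S)$ mixed blocks. Take the union of the full blocks and of those mixed blocks whose nearest unmixed block to the left is full. Let $\bar S$ be its intersection with $\{1,\dots,m\}$. Then
\begin{equation}\label{eq:sym}
|S\triangle\bar S|\le2w\,r(S)\le2L\,r(S).
\end{equation}
Each run of $\bar S$ begins with a full block whose nearest unmixed block to the left is empty. The first $\lceil\epsilon w\rceil$ points of $S$ after that empty block are exposed, and they occur no later than the end of the full block. Different runs of $\bar S$ give different points. Hence $\ex(S)\ge\epsilon w\,r(\bar S)$. Together with \eqref{eq:sym}, $|S|\ge pm$ and $\Delta\le1$, this gives a constant $c_2\in(0,1)$ such that
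$$\tfrac12c_1\kappa(S)\ge t(\bar S),\qquad\text{where}\quad t(S')=c_2\big(\Delta pm+\Delta|S'|+L^2r(S')\big).$$

\emph{Three kinds of events.} If there are $pm$ or more errors, then one of the following occurs:
\begin{enumerate}[a)]
\item $\mathcal E_S$ and $V_S\ge-c_1\kappa(S)$, for some $S$ with $|S|\ge pm$;
\item $V_S-V_{\bar S}\le-\frac12c_1\kappa(S)$, for some $S$ with $|S|\ge pm$;
\item $V_{S'}\le-t(S')$, for some nonempty $S'\subset\{1,\dots,m\}$.
\end{enumerate}
For a fixed set, a) has probability at most $e^{-c_1\kappa(S)}$ by Lemma~\ref{lem:first}. By \eqref{eq:sym}, we may apply Lemma~\ref{lem:fluct} to b) with $n=2\kappa(S)$, which gives the bound $2e^{-c\kappa(S)}$. For c), note that $V_\emptyset=0$ and $t(S')/|S'|\ge c_2\Delta\ge2\eta$. Lemma~\ref{lem:fluct} then gives the bound $2e^{-c\Delta t(S')}$.

There is therefore a constant $c_3>0$ such that, in all three cases, the event indexed by a set $S$ has probability at most
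$$2\exp\big(-c_3[\Delta^2pm+\Delta^2|S|+\Theta\,r(S)]\big).$$

\emph{Summation.} A set is determined by the starting points and the lengths of its runs. Hence, for $a,b>0$,
$$\sum_{S\subset\{1,\dots,m\}}e^{-a|S|-b\,r(S)}\le\Big(1+e^{-b}\sum_{n\ge1}e^{-an}\Big)^m\le\exp\big(me^{-b}/a\big).$$
The probability of $pm$ or more errors is thus at most $6e^{-\gamma m}$, where
$$\gamma=c_3\Delta^2p-\frac{e^{-c_3\Theta}}{c_3\Delta^2}.$$
So far we have used only $L^{-2}\le\Delta\le1$. Now take $p=e^{-c_3\Theta/2}$, and take $C=18/c_3$ in the theorem. For large $s$ we get $\Theta\ge C\ln L$, so $p\le L^{-9}<c_3^2\Delta^4$, and hence $\gamma>0$. Proposition~\ref{prop:window} gives $P_e(\cA_M)\le p$. \qed

\subsection{Proof of Theorem \ref{thm:converse}}
Let $n=\lceil C_1L^4\ln^2L\rceil$, where $C_1$ is chosen below. If $P_e(\cA)\le L^{-9}$ and $m$ is large, then some block of $n$ consecutive symbols is detected with block error probability at most $2nL^{-9}$. Revealing the unwindowed output and all other symbols can only help. So the channel \eqref{eq:vec} with $m=n$ has a detector with block error probability at most $2nL^{-9}$.

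Let $V=V_{\{1,\dots,n\}}$, let $p(y|a)$ be the channel density, and let $q$ be the density of $\gv(0,I+sH)$. By \eqref{eq:V},
$$\imath:=\ln\frac{p(Y|A)}{q(Y)}=\tfrac12\ln\det(I+sH)+V .$$
As in \cite{VH}, summing over the decision regions shows that the probability of correct detection together with $\imath\le n\ln M-t$ is at most $e^{-t}$. Thus
\begin{equation}\label{eq:VH}
\Pr(\imath\le n\ln M-t)\le2nL^{-9}+e^{-t}.
\end{equation}

\emph{The determinant.} The eigenvalues $\lambda_j$ of $H$ lie in $[0,1]$ and sum to $\rho n$, and $\ell_0=\rho\ln(1+s)$. Therefore
$$\ln\det(I+sH)-n\ell_0=\sum_j\big(\ln(1+s\lambda_j)-\lambda_j\ln(1+s)\big).$$
By Proposition~\ref{prop:KRD}, $O(L\ln n)$ eigenvalues lie in $(s^{-2},1-s^{-2})$, and each contributes at most $\ln(1+s)$. Every other eigenvalue contributes at most $1/s$. For large $s$ we have $n\le L^5$, so
\begin{equation}\label{eq:detup}
\ln\det(I+sH)\le n\ell_0+CL^2\ln L,
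\end{equation}
with $C$ independent of $C_1$.

\emph{The fluctuation.} At least $\rho n-n/s$ eigenvalues satisfy $\sigma_j^2=s\lambda_j\ge1$. By the first expression in \eqref{eq:V}, the conditional variance of $V$ given $A$ is at least
$$\frac12\sum_j\Big(\frac{\sigma_j^2}{1+\sigma_j^2}\Big)^2\ge cn .$$
Given $A$, the variable $V$ is a quadratic polynomial in Gaussian variables. The $\mathcal L_1$ and $\mathcal L_2$ norms of such polynomials are comparable \cite[Ch.~5--6]{janson}, so $\E|V|\ge c\sqrt n$.

The second expression in \eqref{eq:V} gives $\E V\le0$ and $V\ge-|Z|^2/2$. Hence the negative part $V_-$ satisfies $\E V_-\ge2c_4\sqrt n$ and $\E V_-^2\le n^2$, for a constant $c_4>0$ that depends only on $\rho$. The Paley--Zygmund inequality yields
$$\Pr(V\le-c_4\sqrt n)\ge c_4^2/n .$$

Take $t=c_4\sqrt n/2$. Since $n=L^{4+o(1)}$, the probability $c_4^2/n$ exceeds the right side of \eqref{eq:VH} for large $s$. It follows that
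$$n\ln M-t<\tfrac12\ln\det(I+sH)-c_4\sqrt n .$$
With \eqref{eq:ell} and \eqref{eq:detup}, this gives
$$\Delta\ge\frac{c_4}{2\sqrt n}-\frac{CL^2\ln L}{n}\ge\frac{c_4}{4\sqrt n}$$
if $C_1$ is large enough. This is the claimed bound. \qed

\end{document}
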